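# Incentive Decision Processes via Optimism

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Incentive Decision Process (IDP), a principal repeatedly offers payments to a myopic agent whose acceptance thresholds are hidden. The main guarantee of Reddi and Brunskill (2012) is that learning these thresholds in a fixed order adds only a horizon-independent amount to the optimal cost. We give a short proof of this guarantee, with the same constant, for every prior, horizon and discount factor. The principal always selects the action that would be cheapest if every unknown threshold were as low as possible. One inequality then controls the cost of each step, and there is no search phase to analyze. The proof also avoids a step of the original argument that fails on a two-action example.

## 1 Introduction

Consider a utility company that offers a household rebates for using less electricity at peak hours. Deeper cuts save the company more but require larger rebates. The company learns what rebate suffices only by making offers and paying for the outcome. Reddi and Brunskill [8] model such interactions as Incentive Decision Processes.

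With one alternative to the agent's default behavior, they reduce the problem exactly to a small Markov decision process (MDP). With several alternatives the exact reduction is large, so they require the principal to learn about the alternatives in order. Their main theorem [8, Theorem 6.2] bounds the price of this restriction. Its proof constructs a search through all the alternatives, bounds the length of the search, and estimates its cost.

We replace the search by a single rule, applied at every step. The rule learns in the required order automatically, and its cost can be compared directly with that of a principal who knows the thresholds. We never need to show that exploration ends or that it identifies the best offer.

We first recover the exact reductions, which fixes the notation. The main result is Theorem 6.2, whose proof uses only the definitions. Section 7 compares the two proofs, and Section 8 discusses the size of the state space and the best constant. Theorems 5.1, 6.1 and 6.2 are numbered as in [8].

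## 2 Background

An MDP consists of states, actions, transition probabilities and costs. The value of a policy is its expected total cost over steps $0\le h<H$, with step $h$ weighted by $\gamma^h$. We allow $H<\infty$ with $\gamma\in[0,1]$, and $H=\infty$ with $\gamma\in[0,1)$. A finite MDP has a deterministic policy, depending only on the state and time, that is optimal among all history-dependent policies [7].

In a partially observable MDP (POMDP) the state is hidden. Its posterior distribution is called the belief, and the POMDP is equivalent to the MDP whose states are the reachable beliefs [4].

## 3 Related Work

IDPs are related to policy teaching, studied by Zhang and Parkes [11], and to posted-price learning. In the latter setting, Kleinberg and Leighton [5] move prices in small steps to keep costly rejections rare. Dogan, Shen and Aswani [3] and Scheid et al. [9] study principals who must also learn their own rewards. Scheid et al. first estimate every threshold by binary search and then run a bandit algorithm. Those regret bounds grow with the horizon and concern a different model.

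Our rule is an instance of optimism under uncertainty, a principle that goes back to Lai and Robbins [6]. The form we use gives every unknown quantity its best possible value, as in R-max of Brafman and Tennenholtz [2]. It also resembles Weitzman's search rule [10], which compares the best option found with an index for the unexplored ones.

The closest work is [8] itself, which contains the only earlier proof of the theorem that we know. Its search is a form of saddleback search in a sorted table (see Bird [1]). We retain its idea of lowering an offer by one level, and its accounting of one acceptance per incentive and one rejection per action. Our contribution is to let optimism select the action, which makes the rest of that argument unnecessary.

## 4 Incentive Decision Process Model

We use the model of [8]. The agent has alternate actions $a_1,\dots,a_N$ and a default action $a_{N+1}$. Action $a_n$ costs the principal $c_n$, and incentives come from $\Delta=\{\delta_1,\dots,\delta_K\}$, where

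$$c_1<\dots<c_N,\qquad 0\le\delta_1<\dots<\delta_K,\qquad c_N+\delta_K<c_{N+1}.$$

The agent has fixed hidden thresholds $I=(t_1,\dots,t_N)\in\Delta^N$ with $t_1\ge\dots\ge t_N$. They are drawn from an arbitrary prior $P_0$, which the principal knows.

At each step the principal makes an offer $(a_n,\delta_k)$. If $\delta_k\ge t_n$, the agent accepts and the principal pays $c_n+\delta_k$. Otherwise the agent rejects and the principal pays $c_{N+1}$. We write $V^*$ for the least value of any policy.

## 5 Single Alternate Agent Action IDPs

For $N=1$ the problem reduces to keeping track of an interval, as observed in [8].

**Theorem 5.1.** *When $N=1$, the IDP has an exact representation as an MDP with at most $K(K+1)/2$ states.*

*Proof.* Each response says either $t_1\le\delta_k$ or $t_1>\delta_k$. The likelihood of a sequence of responses is therefore the indicator of an interval in $\Delta$, and the belief is $P_0$ conditioned on that interval. There are $K(K+1)/2$ intervals. □

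## 6 Multiple Alternate Action IDPs

For general $N$, the principal keeps a range $S_n=[s_n,e_n]$ for each action, with $\delta_{s_n}\le t_n\le\delta_{e_n}$. Initially these are the smallest ranges covering the support of $P_0$. Because the thresholds are ordered, an offer $(a_n,\delta_k)$ updates the ranges as follows:

- Acceptance replaces $e_i$ by $\min(e_i,k)$ for all $i\ge n$.
- Rejection replaces $s_i$ by $\max(s_i,k+1)$ for all $i\le n$.

**Theorem 6.1.** *The IDP has an exact representation as an MDP with at most $K^{2N}$ states.*

*Proof.* A vector in the support of $P_0$ agrees with all responses exactly when each coordinate lies in its range. So the belief is $P_0$ conditioned on the ranges, which are specified by $2N$ indices. □

This MDP is the IDP-MDP. We say that $t_n$ is *known* if $s_n=e_n$. A policy is *sequential* if it makes offers for $a_n$ only when $t_1,\dots,t_{n-1}$ are known. The SEQ-MDP of [8] is the IDP-MDP under this restriction, so its optimal value $V^{seq}$ is the least value of a sequential policy. We now prove the main theorem.

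**Theorem 6.2.** *For every IDP,*

$$V^{seq}\;\le\;V^*+\sum_{k=1}^{K}(\delta_k-\delta_1)+N(c_{N+1}-c_1).$$

*Proof.* At each step, put $g_i=t_i$ if $t_i$ is known and $g_i=\delta_1$ otherwise. Let $\pi$ be the following policy.

> Choose the first $n$ minimizing $c_n+g_n$. If $t_n$ is known, offer $(a_n,t_n)$. Otherwise *probe* by offering $(a_n,\delta_{e_n-1})$.

This policy is sequential, since an unknown $t_i$ with $i<n$ would give $c_i+g_i=c_i+\delta_1<c_n+g_n$.

Fix $I$ and let $m=\min_i(c_i+t_i)$. No policy pays less than $m$ at any step. Since $g_i\le t_i$ for all $i$, the action chosen by $\pi$ satisfies

$$c_n+g_n\le m. \tag{1}$$

So only probes can cost more than $m$.

- An accepted probe $\delta_k$ costs $c_n+\delta_k\le m+(\delta_k-\delta_1)$, by (1). It leaves $e_i\le k$ for every unknown $t_i$, since all such $i$ are at least $n$. Hence $\delta_k$ is never probed again.
- A rejected probe costs $c_{N+1}\le m+(c_{N+1}-c_1)$. It makes $t_n$ known, so $a_n$ is never probed again.

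The payments of $\pi$ above $m$ therefore total at most $\sum_k(\delta_k-\delta_1)+N(c_{N+1}-c_1)$. Discounting can only reduce this total, and averaging over $I$ proves the theorem. □

## 7 Comparison with the Original Proof

The policy in [8] lowers the incentive for $a_1$ from $\delta_K$ until it is rejected. It then offers the rejected incentive for $a_2$, lowers it in the same way, and continues through the remaining actions. The proof shows that this search ends within $K+N$ steps. It leaves implicit that the policy then switches to the best pair found and incurs no further loss.

The proof above needs no schedule, termination bound or second phase. The minimality of $c_n+g_n$ gives both sequentiality and inequality (1), and (1) handles exploration and exploitation together.

Inequality (1) also justifies a step that is missing from [8]. That proof charges an accepted offer $(a_n,\delta_k)$ at most $\delta_k-\delta_1$, which requires $c_n+\delta_1\le m$. A search through all actions can violate this condition, and the resulting policy can exceed the claimed bound.

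For example, take $N=2$, $\Delta=\{1,\dots,5\}$, $(c_1,c_2,c_3)=(0,100,106)$, $H=6$ and $\gamma=1$. Let $P_0$ have full support and give $I=(5,1)$ probability at least $1/2$. For this $I$ the two policies pay as follows.

| Step | 1 | 2 | 3 | 4 | 5 | 6 | Total |
|---|---|---|---|---|---|---|---|
| Policy of [8] | 5 | 106 | 104 | 103 | 102 | 101 | 521 |
| Policy $\pi$ | 106 | 5 | 5 | 5 | 5 | 5 | 131 |

Always offering $(a_1,5)$ shows that $V^*\le30$. The bound in Theorem 6.2 is thus at most $30+10+212=252$, while the policy of [8] has expected cost at least $521/2>252$.

The original proof can be repaired by adding a stopping test to the search, and then checking both that continuing is cheap and that stopping is safe. In the proof above, both facts are inequality (1).

## 8 Discussion and Extensions

The proof of Theorem 6.2 does not depend on either of the following points.

**Size of the State Space:** For planning, [8] summarizes a SEQ-MDP state by the first unknown index $n$, its range $S_n$, and the cheapest pair $(a_i,t_i)$ with $i<n$. When all thresholds are known, only the cheapest pair is kept. There are $O(N^2K^3)$ summaries. The policy $\pi$ uses only this summary, since it compares the cost of the stored pair with $c_n+\delta_1$. For every prior, Theorem 6.2 therefore also holds for the best sequential policy that depends only on the summary.

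Whether the summaries themselves form an MDP is a separate question. They do when $P_0(I)\propto\prod_i f_i(t_i)$ on ordered vectors, which includes the uniform prior used in the experiments of [8]. To see this, note that offers for earlier actions reveal nothing, so only the stored pair matters among them. For $i>n$, the range $S_i$ is its initial range capped at $e_n$. Finally, $e_n\le e_{n-1}$ when $n>1$, so the posterior of $(t_n,\dots,t_N)$ is proportional to $\prod_{i\ge n}f_i(t_i)$ on ordered tuples with $t_n$ in its range.

For arbitrary priors, the summary can lose information. Take $N=3$, $\Delta=\{1,\dots,5\}$, $c_n=10n$ and $t_1=5$. Give $(t_2,t_3)$ the values $(3,1)$ and $(4,2)$ with probability $1/3$ each, and $(3,2)$ and $(4,1)$ with probability $1/6$ each. Both responses to the offer $(a_2,3)$ lead to the same summary. Yet the probability that $t_3=1$ is $2/3$ after acceptance and $1/3$ after rejection. Exact dynamic programming on the summaries thus needs an assumption on the prior, although Theorem 6.2 does not.

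**The Best Coefficient:** A small change to $\pi$ gives the exact coefficient of the rejection term.

**Theorem 8.1.** *Theorem 6.2 holds with $N-1$ in place of the coefficient $N$. For each $N\ge2$, it fails with any smaller coefficient.*

*Proof.* Call a payment minus $m$ its *excess*. Follow $\pi$ until $t_1,\dots,t_{N-1}$ are known, if that ever happens. At most $N-1$ probes are rejected during this time. All offers are then permitted, so start an optimal IDP policy afresh, ignoring earlier observations. For fixed $I$, its excesses are nonnegative, so delaying and truncating them cannot increase their discounted sum. Adding the excesses of the two parts and averaging gives the upper bound.

For the lower bound, fix $L\ge2$ and put $K=(N-1)L+1$ and $\delta_k=k$. Split $\{2,\dots,K\}$ into $N-1$ consecutive blocks of length $L$. Let $t_1,\dots,t_{N-1}$ be independent and uniform on these blocks, taken in decreasing order, and let $t_N=1$. Set $c_n=n/N$ for $n\le N$, and take $c_{N+1}=C>K+1$, $\gamma=1$ and $H\ge N^2C$. Then $m=2$ and $V^*=2H$.

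A run that never offers $a_N$ has total excess at least $H/N\ge NC$. A sequential run that offers $a_N$ must first be rejected on every $a_n$, $n<N$, whose threshold is not the bottom of its block, since no other response raises $s_n$. In either case the total excess is at least $C-2$ times the number of such $n$. Hence

$$V^{seq}-V^*\ge(N-1)(1-1/L)(C-2).$$

Divide by $c_{N+1}-c_1$, let $C\to\infty$ with $\Delta$ fixed, and then let $L\to\infty$. □

## 9 Conclusion

The additive guarantee for sequential policies in IDPs follows from choosing, at every step, the action with the lowest optimistic cost. This choice respects the required order of learning and loses only on probes. Each probe retires one incentive or one action, and the two terms of the bound are the costs of those retirements.
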